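# The Optimal Error of Decentralized 1-Bit Compressive Sensing on Every Network

Claude

*Autonomous unpublished manuscript*

*Abstract:* The nodes of a network hold noisy, sign-flipped 1-bit measurements of a common signal and exchange messages with their neighbors. We determine how accurately a given node can decode the signal after $T$ rounds. For Gaussian sensing vectors in high dimension, the minimax error is given by one explicit square-root recursion on the graph. The characterization holds for every connected network and for node-specific noise levels. It is sharp up to constants when the sparsity $s$ is proportional to the dimension $p$, and up to a factor $\log(ep/s)$ otherwise. The upper bound is attained by a localized least squares algorithm whose communication is nearly linear in $p$. The lower bound covers all interactive protocols, with unlimited computation, up to a bit budget that is quadratic in $s$. At low noise, the diameter of the network does not determine the time needed to match the pooled estimate. Grids match it in a number of rounds proportional to their diameter, whereas expanders and complete graphs on $m$ nodes need $\log\log m$ times their diameter. On a regular tree-like neighborhood, the error decreases only as the square root of the number of nodes reached.

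*Key words and phrases:* Communication complexity, decentralized estimation, Fisher information, minimax lower bound, network topology, Radon transform.

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of its linear measurements (Boufounos and Baraniuk, 2008). Sign sensors are cheap, so they are often deployed in networks that have no fusion center. Chen, Zhu and Zhu (to appear) studied this setting. With $N$ measurements in total, their decentralized least squares (LS) algorithm has error $O_p\{(s\log p/N)^{1/2}+\gamma^T\}$ after $T$ rounds, where $\gamma<1$ depends on the network. Their result concerns one algorithm. We ask for the smallest error that any algorithm with short messages can reach at a given node of a given network after $T$ rounds.

Three features make this question difficult.

1. *Localized Information:* At low noise the pooled data permit an error of order $s/N$, up to logarithms, far below the LS rate. The gain comes from the few sensing vectors that are almost orthogonal to the signal. A node cannot identify these vectors until it already knows the signal well.

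2. *Feedback:* A node can describe part of its data to others, receive a reply, and use the reply to decide what to send next. A lower bound must allow arbitrary cycles of this kind.

3. *Long Messages:* Practical algorithms exchange $p$-dimensional vectors many times. The usual communication lower bounds stop being binding once each node may send one such vector.

We use the model of Chen, Zhu and Zhu. There are $m$ nodes, and node $j$ privately holds $\mathcal D_j=\{(\mathbf x_{i,j},Y_{i,j})\}_{i=1}^n$, where

$$Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_{i,j}).\tag{1.1}$$

The flip $\xi_{i,j}\in\{-1,1\}$ equals $1$ with probability $q_j$, the noise $\varepsilon_{i,j}$ has variance $\sigma_j^2$, and $N=mn$. The target is the direction $\boldsymbol\beta^*=\boldsymbol\beta^\dagger/|\boldsymbol\beta^\dagger|_2$.

For $m=1$, the LS approach rests on Li and Duan (1989) and was developed for 1-bit CS by Huang et al. (2018). The faster low-noise rates are studied by Matsumoto and Mazumdar (2022), Chen and Yuan (2024), and Hsu and Mazumdar (2024).

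Work on $m>1$ falls into two groups. 1) *Algorithms:* Chen and Zhu (2023) treat heterogeneous 1-bit measurements with a central node. Balcan et al. (2012) give protocols for learning halfspaces, and Chen, Liu and Zhang (2019) refine a nonsmooth estimate over several rounds by shrinking a bandwidth. 2) *Lower bounds:* Zhang et al. (2013), Braverman et al. (2016), and Barnes and Özgür (2019) bound the number of bits needed for estimation. Kane et al. (2019) and Dagan and Feldman (2020) show that interaction is needed for classification on worst-case inputs or distributions. The closest work is that of Arjevani and Shamir (2015) on distributed convex optimization. They prove a one-round lower bound for all protocols with subquadratic communication, and multi-round bounds under a structural restriction on the algorithm. They ask for multi-round bounds without that restriction. We know of no earlier result that determines the multi-round error of unrestricted protocols for model (1.1), even on the complete graph.

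Our contributions are the following.

- *A Formula for Every Network:* Let $d_{uv}$ be the graph distance, and let $J$ solve
$$J_v(t)=1+\frac ns\sum_{u:\,d_{uv}\le t}\min\{\sigma_u^{-1},\,J_u(t-d_{uv})^{1/2}\}.$$
The minimax error at node $v$ after $T$ rounds is of order $J_v(T)^{-1/2}$, up to a factor $\log(ep/s)$. The constants do not depend on the network or on $T$.

- *A Lower Bound for All Protocols:* The lower bound applies to every protocol that sends at most $s^2/m^3$ bits. It needs no assumption on how messages are computed.

- *The Role of Topology:* We solve the recursion for grids, trees, expanders and complete graphs. In particular, at low noise every bounded-degree network needs at least of order $\log m\,\log\log m$ rounds to match the pooled estimate.

Section 2 develops the algorithm. Section 3 states the upper and lower bounds, and Section 4 evaluates them on specific networks. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the main text.

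Throughout, $c,C,C_1,\ldots$ are positive constants that depend at most on $c_0$ in Assumption (A3) below, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|_2$ for the Euclidean norm, $|\cdot|_0$ for the number of nonzero entries, and $\|\cdot\|_q$ for an $L^q$ norm. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude. The standard Gaussian measure is $\Gamma$. Finally, $s_*=s\log(ep/s)$ and $\mathcal N_t(v)=\{u:d_{uv}\le t\}$.

## 2. Localized Decoding over Networks

### 2.1 A localized least squares approach

We work under the following assumptions.

(A1) The $\mathbf x_{i,j}$ follow $\mathcal N(\mathbf 0,\mathbf I_p)$ with $p\ge2$. All sensing vectors, noises and flips are independent. The signal belongs to $\mathcal B_s=\{\boldsymbol\beta:|\boldsymbol\beta|_0\le s,\ 1\le|\boldsymbol\beta|_2\le2\}$.

(A2) The network $\mathcal G$ is undirected and connected. The nodes know $\mathcal G$, $s$ and $\sigma_1,\ldots,\sigma_m$.

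(A3) The noise $\varepsilon_{i,j}$ follows $\mathcal N(0,\sigma_j^2)$ with $0\le\sigma_j\le1$. For a constant $c_0>0$, the numbers $a_j=2q_j-1$ lie in $[c_0,1-c_0]$.

The range for $|\boldsymbol\beta^\dagger|_2$ means that the ratios of noise to signal are known up to a factor of two. Our upper bounds use (A3) only through $E\varepsilon_{i,j}^2\le\sigma_j^2\le1$ and $a_j\ge c_0$.

Given a unit pilot vector $\mathbf w$ and a window $h>0$, define

$$\chi(\mathbf x)=\exp\{-(\mathbf w^{\mathrm T}\mathbf x)^2/(2h^2)\},\qquad \mathbf z(\mathbf x;\mathbf w,h)=\chi(\mathbf x)\{\mathbf x+h^{-2}(\mathbf w^{\mathrm T}\mathbf x)\mathbf w\}.$$

Weighting by $\chi$ turns the design into a Gaussian one with inverse covariance $\mathbf I_p+\mathbf w\mathbf w^{\mathrm T}/h^2$. Hence $E(Y\mathbf z)$ is a multiple of the weighted LS coefficient, and the proportionality found by Li and Duan (1989) survives localization.

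**Lemma 1.** Under (A1) and (A3), a measurement at node $j$ satisfies $E\{Y\mathbf z(\mathbf x;\mathbf w,h)\}=\kappa\boldsymbol\beta^*$ for some scalar $\kappa$. If $\sigma_j\le h\le1$ and $|\mathbf w-\boldsymbol\beta^*|_2\le2h$, then $\kappa\ge c$.

Because the direction is exact for every pilot, statistics built from different pilots can be added without bias. Localization near a pilot hyperplane is a standard tool (Awasthi et al., 2017), and the Gaussian weight appears in Diakonikolas et al. (2018).

### 2.2 Protocols and the information recursion

A *$(T,B)$-protocol* runs as follows. At each time $t=0,\ldots,T-1$, every node sends a binary string to each neighbor. The string is any measurable function of the node's data, the strings sent to it at earlier times, and shared or private randomness. The lengths are fixed in advance and sum to at most $B$. At time $T$, node $v$ outputs an estimate $\widehat{\boldsymbol\beta}_v$ from the same kind of information.

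For a dimension parameter $D>0$, define $J_v(t)=J_v(t;D)$, $0\le t\le T$, by

$$J_v(t)=1+\frac nD\sum_{u\in\mathcal N_t(v)}\min\{\sigma_u^{-1},\,J_u(t-d_{uv})^{1/2}\},\tag{2.1}$$

with $0^{-1}=\infty$. To interpret (2.1), note that node $u$ must speak by time $t-d_{uv}$ to influence node $v$ at time $t$. It then knows the signal to accuracy $J_u(t-d_{uv})^{-1/2}$. This accuracy, or $\sigma_u$ if larger, is the narrowest useful window $h$, and a window $h$ yields information of order $n/h$.

Write (2.1) as $J=\mathcal A(J)$, where $\mathcal A$ acts on arrays with entries at least one.

**Proposition 1.** Equation (2.1) has a unique solution, with the following properties.

(i) Let $b\ge1$. If $H\le b\mathcal A(H)$, then $H\le b^2J$. If $\mathcal A(H)\le bH$, then $J\le b^2H$.

(ii) If $t'+d_{uv}\le t$, then $J_u(t')\le J_v(t)\le(1+N/D)^2$.

(iii) $\min\{\sigma_u^{-1},J_u(t)^{1/2}\}\ge\min\{\sigma_u^{-1},\max(1,n/D)\}$.

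### 2.3 The algorithm

Let $n\ge4$ and $K=\lfloor\log_2\log_2n\rfloor+1$. Each node forms disjoint batches of sizes $n_l=\lfloor n2^{-l}\rfloor$, $l=1,\ldots,K$. Estimates at level $l$ use batch $l$, with the estimates at level $l+1$ as pilots. For a sufficiently large constant $C_*\ge2$, set $A_{K+1}=4n$ and

$$A_l=C_*(2^lA_{l+1})^{1/2},\qquad h_u^l(t)=\min\big[1,\ \max\{\sigma_u,\ A_{l+1}J_u(t;s_*)^{-1/2}\}\big].$$

For every node $v$, fix a shortest-path tree $\mathcal T_v$ rooted at $v$.

**Algorithm 1** Decentralized localized least squares.

**Input:** The local data, and a fixed unit vector that serves as every $\widehat{\boldsymbol\beta}_u^{K+1}(t)$.

At each time $t=0,\ldots,T$, every node $u$ performs the following steps for $l=K,\ldots,1$.

1. With $\mathbf w=\widehat{\boldsymbol\beta}_u^{l+1}(t)$ and $h=h_u^l(t)$, compute $\mathbf Z_u^l(t)=h^{-1}\sum_{i\in\text{batch }l}Y_{i,u}\mathbf z(\mathbf x_{i,u};\mathbf w,h)$. Clip its entries at $\pm(Np)^4$ and round them to multiples of $1/(mp)$.
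2. For each $v$, set $\mathbf M_{uv}^l(t)=\mathbf Z_u^l(t)+\sum_j\mathbf M_{jv}^l(t-1)$. The sum is over the children of $u$ in $\mathcal T_v$ and is zero when $t=0$. If $u\ne v$ and $t<T$, send this vector to the parent of $u$ in $\mathcal T_v$.
3. Let $\widehat{\boldsymbol\beta}_u^l(t)$ be $\mathcal H_s\{\mathbf M_{uu}^l(t)\}$ scaled to unit length, or the fixed unit vector if it is zero.

**Output:** $\widehat{\boldsymbol\beta}_v=\widehat{\boldsymbol\beta}_v^1(T)$ at each node $v$.

Step 2 ensures that

$$\mathbf M_{vv}^l(t)=\sum_{u\in\mathcal N_t(v)}\mathbf Z_u^l(t-d_{uv}).\tag{2.2}$$

## 3. Theoretical Results

We begin with the guarantee for Algorithm 1.

**Theorem 1** (Upper Bound)**.** Assume (A1)–(A3) and $n\ge4$. Algorithm 1 sends at most $Cm^2KTp\log(Np)$ bits. For each $\boldsymbol\beta^\dagger\in\mathcal B_s$, with probability at least $1-CmK(T+1)/s_*$,

$$|\widehat{\boldsymbol\beta}_v^1(t)-\boldsymbol\beta^*|_2\le C\,J_v(t;s_*)^{-1/2}\quad\text{for all nodes }v\text{ and all }t\le T.$$

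Once $T$ reaches the diameter, $J_v(T;s_*)\ge N/s_*$. The bound is then at least as good as the LS rate, and it does not require $p<n$.

The lower bound concerns the high-dimensional regime.

(A4) $s\ge\max(m^3,100)$ and $N\ge s$.

**Theorem 2** (Lower Bound)**.** Assume (A1)–(A4), and let $B\le s^2/m^3$. For every $T\ge0$, every $(T,B)$-protocol and every node $v$, there is a $\boldsymbol\beta^\dagger\in\mathcal B_s$ such that

$$\mathbb P\big\{|\widehat{\boldsymbol\beta}_v-\boldsymbol\beta^*|_2>c\,J_v(T;s)^{-1/2}\big\}\ge0.9.$$

This holds even if the nodes know all $q_j$ and the support of $\boldsymbol\beta^\dagger$.

Theorem 2 is our main result. Like Barnes et al. (2020), we bound the Fisher information in the messages. Three further ideas make that information obey (2.1).

First, a measurement with random flips can be viewed as a mixture of an unflipped measurement and a *blank* one whose label is a coin toss. We show that the score of any transcript can be written using only the blank measurements. These remain independent of the signal, given the transcript and the node's other measurements, whatever feedback has occurred.

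Second, we split the signal into blocks. Uncertainty about one block hides which measurements are informative about another. This splits the score into a martingale part, bounded through the number of bits, and a predictable part.

Third, a sharp inequality for the Radon transform bounds the predictable part by the square root of the Fisher information that was already available at the node.

Let $\mathrm{err}_v(T,B)$ be the infimum of all $\delta$ for which some $(T,B)$-protocol has $\mathbb P(|\widehat{\boldsymbol\beta}_v-\boldsymbol\beta^*|_2\le\delta)\ge0.9$ throughout $\mathcal B_s$.

**Corollary 1.** Assume (A1)–(A4), $T\ge1$, and, for a sufficiently large $C$,

$$Cm^2KTp\log(Np)\le B\le s^2/m^3.\tag{3.1}$$

Then

$$c\,J_v(T;s)^{-1/2}\le\mathrm{err}_v(T,B)\le C\log(ep/s)\,J_v(T;s)^{-1/2}.$$

Take $s=p$ and fix the network and $T$. The range (3.1) then runs from nearly linear to quadratic in $p$, and over this whole range extra bits improve the error by at most a constant factor.

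The quadratic order cannot be raised in general. If $n\asymp p$, then $\mathrm{poly}(m)\,p^2\log p$ bits suffice to relay all measurements in $\mathcal N_T(v)$ to $v$ at precision $(Np)^{-3}$. Redrawing each sensing vector within its rounding cell reproduces these data up to a vanishing total variation error.

## 4. Effect of Network Topology and Noise

In this section $s=p\le n$, and the assumptions of Corollary 1 hold.

### 4.1 Effect of network topology

Suppose that $\sigma_j\le p/N$ for all $j$. A single node attains error of order $p/n$, and the pooled data give $p/N$. Corollary 1 becomes

$$\mathrm{err}_v(T,B)\asymp\frac pn\,G_v(T)^{-1/2},\qquad G_v(t)=\sum_{u\in\mathcal N_t(v)}G_u(t-d_{uv})^{1/2},\tag{4.1}$$

where the positive solution $G$ depends only on the graph. It satisfies $|\mathcal N_t(v)|\le G_v(t)\le|\mathcal N_t(v)|^2$. The lower end corresponds to the rate of averaging local estimates, and the upper end to pooling all data within reach. Both ends occur.

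For $m\ge2$, let $d_{\mathcal G}$ be the diameter. Let $\ell_{\mathcal G}$ be the largest integer such that every ball of radius $\ell_{\mathcal G}-1$ has at most $m^{1/2}$ nodes.

**Corollary 2.** In this setting (4.1) holds, and it has the following consequences.

(a) *Grids.* If $|\mathcal N_t(u)|\asymp\min\{m,(t+1)^\nu\}$ for all $u$ and $t$, then $\mathrm{err}_v(T,B)\asymp p/\{n|\mathcal N_T(v)|\}$. Here the constants also depend on $\nu$ and the growth constants.

(b) *Trees.* Suppose that all degrees are at most $b+1$, where $b\ge2$, and that $\mathcal N_T(v)$ is a full $(b+1)$-regular tree of depth $T$. Then $\mathrm{err}_v(T,B)\asymp p/\{n|\mathcal N_T(v)|^{1/2}\}$.

(c) *Complete graph.* $\mathrm{err}_v(T,B)\asymp(p/N)\,m^{2^{-T}}$.

(d) *Any graph.*
$$c\,\frac pN\,m^{2^{-\lfloor T/\ell_{\mathcal G}\rfloor-1}}\le\mathrm{err}_v(T,B)\le C\,\frac pN\,m^{2^{-\lfloor T/d_{\mathcal G}\rfloor}}.$$

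The table gives the resulting order, as $m\to\infty$, of the number of rounds that is necessary and sufficient to reach error $Cp/N$.

| Network | Diameter | Rounds |
|---|---|---|
| Grid of fixed dimension $\nu$ | $m^{1/\nu}$ | $m^{1/\nu}$ |
| Bounded-degree expander | $\log m$ | $\log m\,\log\log m$ |
| Complete graph, or Erdős–Rényi graph with fixed edge probability | $1$ | $\log\log m$ |

On a grid, a constant fraction of the nodes in a ball have time to refine their pilots before they must speak. On a tree, most nodes of a ball lie near its boundary and must speak almost at once.

### 4.2 Effect of noise heterogeneity

Suppose instead that $\sigma_j>p/n$ for all $j$. Proposition 1(iii) shows that every minimum in (2.1) equals $\sigma_u^{-1}$, so

$$\mathrm{err}_v(T,B)\asymp\Big(\frac np\sum_{u\in\mathcal N_T(v)}\sigma_u^{-1}\Big)^{-1/2}.$$

The network now matters only through the set of nodes within reach, and $d_{\mathcal G}$ rounds suffice. This is consistent with the insensitivity to topology that Chen, Zhu and Zhu observed in simulations with $\sigma_j=1$. Networks that mix precise and noisy sensors are covered by (2.1) itself.

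## 5. Conclusion

We have characterized the error of decentralized 1-bit CS at every node and time by a single recursion. With subquadratic communication, a node can contribute only information at the resolution to which it already knows the signal.

Several restrictions remain. The sensing vectors are isotropic Gaussian and private to their nodes. The lower bound needs a positive flip probability and $s\ge m^3$, and we have not optimized the powers of $m$ in (3.1). For $s\ll p$ a factor $\log(ep/s)$ separates the bounds, and (3.1) is empty unless $s^2$ is well above $p$. We do not know whether Theorem 2 holds without sign flips.

## Supplementary Material

### Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $\phi$ and $\phi_p$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^p$, and put $\tau=-\varepsilon/|\boldsymbol\beta^\dagger|_2$. We have $\mathbf z\phi_p=-\nabla(\chi\phi_p)$. Condition on $\tau$ and apply the divergence theorem on both sides of the hyperplane $\mathbf x^{\mathrm T}\boldsymbol\beta^*=\tau$. This gives $E(Y\mathbf z)=\kappa\boldsymbol\beta^*$ with

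$$\kappa=2a_jE\{\phi(\tau)\bar\chi(\tau)\},\qquad\bar\chi(y)=E\{\chi(\mathbf x)\mid\mathbf x^{\mathrm T}\boldsymbol\beta^*=y\}.$$

Under the stated conditions, $\mathbb P(|\tau|\le2h)\ge3/4$. For $|y|\le2h$,

$$E\{(\mathbf w^{\mathrm T}\mathbf x)^2\mid\mathbf x^{\mathrm T}\boldsymbol\beta^*=y\}\le y^2+|\mathbf w-\boldsymbol\beta^*|_2^2\le8h^2.$$

Jensen's inequality gives $\bar\chi(y)\ge e^{-4}$, and so $\kappa\ge1.5c_0\phi(2)e^{-4}$. ∎

**Proof of Proposition 1.** The map $\mathcal A$ is monotone and satisfies $\mathcal A(\lambda H)\le\lambda^{1/2}\mathcal A(H)$ for $\lambda\ge1$. It is therefore a contraction in the metric $\max|\log H-\log H'|$, which gives existence and uniqueness.

For (i), let $\lambda=\max(1,\max H/J)$. Then $H\le b\mathcal A(\lambda J)\le b\lambda^{1/2}J$, so $\lambda\le b^2$. The second claim follows in the same way.

The first inequality in (ii) holds for the constant array and is preserved by $\mathcal A$, by the triangle inequality. Hence it holds for $J$. The second follows from $\max J\le1+(N/D)(\max J)^{1/2}$.

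For (iii), suppose that $J_u(t)^{1/2}<\sigma_u^{-1}$. The node's own term in (2.1) gives $J_u(t)\ge(n/D)J_u(t)^{1/2}$, and also $J_u(t)\ge1$. ∎

### Appendix B. Proof of Theorem 1

In each round a node sends at most $Km$ vectors, each with $Cp\log(Np)$ bits. This proves the bit count.

We may assume $m\le s_*$, since otherwise the probability bound is void. Write $J=J(\cdot\,;s_*)$, so that $J^{1/2}\le2n$. From $\log_2n<2^K\le n$ we obtain

$$n_l\ge n2^{-l-1},\qquad A_l\ge2^l,\qquad A_1\le4C_*^2(4n)^{2^{-K}}\le16C_*^2.$$

All windows are at least $1/n$. Clipping therefore has no effect if every entry of every sensing vector is at most $Np$ in magnitude. This fails with probability at most $1/(Np)\le1/s_*$, so we analyze the algorithm without clipping.

We prove by downward induction on $l$ that

$$|\widehat{\boldsymbol\beta}_v^l(t)-\boldsymbol\beta^*|_2\le A_lJ_v(t)^{-1/2}\quad\text{for all }v,t.\tag{B.1}$$

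For $l=K+1$ the right side is at least $2$. For $l\le K$, condition on the batches with index above $l$, and suppose that (B.1) holds at level $l+1$. The pilots are now fixed and independent of batch $l$. It suffices to show that (B.1) fails for a given $(v,t)$ with probability at most $C/s_*$.

We may assume $J_v(t)>A_l^2/4$, since the error is at most $2$. For $u\in\mathcal N_t(v)$, let $\mathbf w_u$ and $h_u$ be the pilot and window used at time $t-d_{uv}$. They satisfy the conditions of Lemma 1. Put $\Omega=n_l\sum_uh_u^{-1}$. Equation (2.1) gives

$$\Omega\ge\frac{s_*\{J_v(t)-1\}}{2^{l+1}A_{l+1}}\ge\frac{s_*J_v(t)}{2^{l+2}A_{l+1}}\ge\frac{s_*}4.\tag{B.2}$$

By Proposition 1(ii), $h_u^2\ge\min\{1,A_{l+1}^2/J_v(t)\}$. Hence $\Omega h_u^2\ge s_*/4$, and

$$n_l\sum_uh_u^{-3}\le4\Omega^2/s_*.\tag{B.3}$$

Choose a unit vector $\mathbf e_u\perp\boldsymbol\beta^*$ such that $\mathbf w_u$ lies in the span of $\boldsymbol\beta^*$ and $\mathbf e_u$. Then $|\mathbf e_u^{\mathrm T}\mathbf w_u|\le2h_u$. Decompose each term $h_u^{-1}Y\mathbf z$ in (2.2) along $\boldsymbol\beta^*$, along $\mathbf e_u$, and orthogonally to both. Gaussian integration shows that, for any unit vector $\mathbf b$,

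$$E\chi^4\le E\chi^2\le h,\qquad E\chi^2(\mathbf b^{\mathrm T}\mathbf x)^2\le Ch,\qquad E\chi^2(\mathbf w^{\mathrm T}\mathbf x)^2\le h^3.$$

Each of the following bounds fails with probability at most $C/s_*$.

- The components along $\boldsymbol\beta^*$ sum to $\lambda\boldsymbol\beta^*$. Lemma 1 gives $E\lambda\ge c\Omega$, and $\mathrm{var}(\lambda)\le Cn_l\sum_uh_u^{-3}$. By (B.3) and Chebyshev's inequality, $\lambda\ge c\Omega/2$.
- The components along the $\mathbf e_u$ are independent and centered, each with second moment at most $C/h_u$. By Markov's inequality their sum has norm at most $(s_*\Omega)^{1/2}$.
- Given the labels and the in-plane coordinates, the remaining sum is centered Gaussian with covariance at most $V\mathbf I_p$, where $V=\sum_{u,i}h_u^{-2}\chi^2(\mathbf x_{i,u})$. We have $EV\le\Omega$ and $\mathrm{var}(V)\le4\Omega^2/s_*$, so $V\le2\Omega$. By Gaussian concentration and a union bound, every subvector with at most $2s$ entries has norm at most $C(s_*\Omega)^{1/2}$.

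Rounding adds a vector of norm at most one. Thus $\mathbf M_{vv}^l(t)=\lambda\boldsymbol\beta^*+\boldsymbol\Delta$, with $|\boldsymbol\Delta_{\mathcal S}|_2\le C(s_*\Omega)^{1/2}$ whenever $|\mathcal S|\le2s$.

Take $\mathcal S$ to be the union of the true and estimated supports. The thresholded vector is a best $s$-term approximation to the restriction of $\mathbf M_{vv}^l(t)$ to $\mathcal S$. It therefore lies within $2|\boldsymbol\Delta_{\mathcal S}|_2$ of $\lambda\boldsymbol\beta^*$. After normalization the error is at most $C(s_*/\Omega)^{1/2}$, where $C$ does not depend on $C_*$. By (B.2), this proves (B.1) when $C_*\ge2C$. A union bound over $(l,v,t)$ finishes the proof. ∎

### Appendix C. Proof of Theorem 2

Let $k=\lfloor(s-1)/3\rfloor$, so that $s/4\le k\le s/3$ and $k\ge33$. Put

$$r=\min(1,s/n),\qquad\Lambda=m^{3/2}/r.$$

Assumption (A4) gives

$$m^2\le nr\le s,\qquad\Lambda\le n,\qquad\Lambda^2\le ns/r.\tag{C.1}$$

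We assume $\sigma_j>0$ for all $j$ until the end of the proof. Let $\varphi_j$ be the $\mathcal N(0,\sigma_j^2)$ density.

#### C.1 Three tools

If $\vartheta\in\mathbb R^k$ has conditional density $f(\cdot\mid U)$, define the random variable

$$R(\vartheta\mid U)=k^{-1/2}f(\vartheta\mid U)^{1/k}.$$

It measures the reciprocal of the radius to which $U$ locates $\vartheta$.

**Lemma 2.**

(a) $E\{R(\vartheta\mid U)\mid U\}\le E\{R(\vartheta\mid U,V)\mid U\}$.

(b) If $f(\cdot\mid U)^{1/2}\in H^1(\mathbb R^k)$, then $ER(\vartheta\mid U)^2\le Ck^{-2}E|\nabla\log f(\vartheta\mid U)|_2^2$.

(c) A ball of radius $\delta$ chosen on the basis of $U$ contains $\vartheta$ with probability at most $\{C\delta\,ER(\vartheta\mid U)\}^{k/(k+1)}$.

(d) Suppose that $\mathbb P\ll\mathbb Q$ and $E_{\mathbb P}(d\mathbb P/d\mathbb Q)\le e^{Ck}$. Suppose also that, under $\mathbb Q$, $\vartheta$ has a conditional density given $U$ and is independent of $V$ given $U$. Then, under $\mathbb P$, we have $R(\vartheta\mid U,V)=R(\vartheta\mid U)Z$ with $\|Z\|_6\le e^C$.

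*Proof.* Part (a) follows from the convexity of $f\mapsto\int f^{1+1/k}$.

For (b), the sharp Sobolev inequality (Talenti, 1976) states that

$$\|g\|_{2k/(k-2)}^2\le\frac{4}{k(k-2)|\mathbb S^k|^{2/k}}\|\nabla g\|_2^2,$$

where $|\mathbb S^k|$ is the area of the unit $k$-sphere. Since $|\mathbb S^k|^{2/k}\asymp1/k$, the constant is at most $C/k$. Take $g=f^{1/2}$ and use Hölder's inequality $\int f^{1+2/k}\le\|f\|_{k/(k-2)}$.

For (c), the ball has volume at most $(C\delta/k^{1/2})^k$. Apply Hölder's inequality given $U$, and then Jensen's inequality.

For (d), let $L_W$ be the likelihood ratio of the laws of $W$ under $\mathbb P$ and $\mathbb Q$. Bayes' formula gives

$$Z^k=L_{\vartheta,U,V}\cdot L_{U,V}^{-1}\cdot(L_U/L_{\vartheta,U}).$$

The three factors have $\mathbb P$-means at most $e^{Ck}$, $1$ and $1$. Hölder's inequality yields $EZ^{k/3}\le e^{Ck/3}$, and $k/3\ge6$. ∎

The second tool says that a spread-out law has a spread-out projection in almost every direction. Dann et al. (2016) use related integral-geometric inequalities to bound marginal densities.

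**Lemma 3.** Let $\boldsymbol\beta=(1,\vartheta,\vartheta')$ be random, with $\vartheta\in\mathbb R^k$, and put $\rho=ER(\vartheta\mid\vartheta')$. For a probability density $\varphi$ on $\mathbb R$, let $\Psi(\mathbf x)=E\varphi(\mathbf x^{\mathrm T}\boldsymbol\beta)$. Then

$$\int\Psi^{\ell+1}\,d\Gamma\le(C\rho)^\ell\qquad(1\le\ell\le k/2).$$

*Proof.* First let $\vartheta'$ be constant. Let $f$ be the density of $\vartheta$ and $f_{\mathbf y}$ the density of $\mathbf y^{\mathrm T}\vartheta$. The sharp Radon transform inequality (Christ, 2014; Drouot, 2014, Theorem 1.1 of the arXiv version) states that, for $\mathbf e$ uniform on $\mathbb S^{k-1}$,

$$E\int f_{\mathbf e}^{k+1}\le\frac{|\mathbb S^{k-1}|^k}{2|\mathbb S^k|^{k-1}}\Big(\int f^{1+1/k}\Big)^k.$$

The constant is at most $C^k$, because $|\mathbb S^{k-1}|/|\mathbb S^k|\le Ck^{1/2}$ and $|\mathbb S^k|\le(C/k)^{k/2}$. Jensen's inequality for the probability measure $f_{\mathbf e}(t)\,dt\,d\mathbf e$ then gives $E\int f_{\mathbf e}^{\ell+1}\le(Ck^{1/2}\rho)^\ell$.

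For $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_k)$ and $\ell\le k/2$, we have $E|\mathbf y|_2^{-\ell}\le(C/k)^{\ell/2}$. By scaling, $E\int f_{\mathbf y}^{\ell+1}\le(C\rho)^\ell$.

Write $\mathbf x=(x^{(0)},\mathbf y,\mathbf y')$. As a function of $x^{(0)}$, $\Psi$ is a translate of the convolution of $\varphi$ with the reflection of $f_{\mathbf y}$. The density of $x^{(0)}$ is at most one, so Young's inequality proves the claim.

For general $\vartheta'$, apply this bound conditionally on $\vartheta'$. Then use Minkowski's inequality in $L^{\ell+1}(\Gamma)$ and the concavity of $t^{\ell/(\ell+1)}$. ∎

The third tool supplies the measures $\mathbb Q$ for Lemma 2(d). Put $\omega_\delta(z)=(1+z^2/\delta^2)^{-1}$.

**Lemma 4.** Let $z$ have density at most one, and let $z'$ be an independent centered Gaussian with variance at most $\delta^2$. Under $\mathbb P$, let $Y=\mathrm{sign}(z+z')$. Under $\mathbb Q$, let $Y$ be $\mathrm{sign}(z)$, reversed with probability $\omega_\delta(z)/2$. Then $E_{\mathbb P}(d\mathbb P/d\mathbb Q)\le1+C\delta$.

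*Proof.* The two signs can differ only if $|z|\le|z'|$. The expectation is therefore at most

$$1+E\omega_\delta(z)+2E\frac{1(|z|\le|z'|)}{\omega_\delta(z)}\le1+\pi\delta+4E\{|z'|(1+z'^2/\delta^2)\}\le1+C\delta.\qquad∎$$

#### C.2 The prior, blank rows and transcripts

Take $\boldsymbol\beta^\dagger=(1,\theta_1,\theta_2,\theta_3,\mathbf 0)$, where $\theta_1,\theta_2,\theta_3\in\mathbb R^k$ have independent coordinates. Put $h_0=r/s^{1/2}$. The coordinates of $\theta_1$ and $\theta_2$ have density $h_0^{-1}\cos^2\{\pi t/(2h_0)\}$ on $[-h_0,h_0]$. Those of $\theta_3$ are uniform on $[-h_0/m,h_0/m]$. Then $\theta=(\theta_1,\theta_2,\theta_3)$ satisfies $|\theta|_2\le r$ and $|\theta_3|_2\le r/m$, and $\boldsymbol\beta^\dagger\in\mathcal B_s$.

We bound the probability of success under this prior. Condition on the randomness of the protocol and on the unused coordinates of the sensing vectors. The protocol is then deterministic, and we may write $\boldsymbol\beta=(1,\theta)$ and $\mathbf x=(x^{(0)},\mathbf x^{(1)},\mathbf x^{(2)},\mathbf x^{(3)})$.

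We call a measurement a *row*, and use the standard erasure representation of random flips. Independently, each row of node $u$ is *live* with probability $a_u$ and *blank* otherwise. A live row has $Y=\mathrm{sign}(\mathbf x^{\mathrm T}\boldsymbol\beta+\varepsilon)$, and a blank row has an independent uniform label. This reproduces (1.1). Let $\mathcal I_u$ be the set of blank indices, which the protocol does not observe. Define

$$\Theta=(\theta_1,\ \theta_2,\ \text{all sets }\mathcal I_u,\ \text{all live rows}),\qquad\Psi_u(\mathbf x)=E\{\varphi_u(\mathbf x^{\mathrm T}\boldsymbol\beta)\mid\Theta\},$$

where $\mathbf x$ is a fixed argument. Given $\Theta$, the blank rows are independent of one another and of $\theta_3$, with standard Gaussian sensing vectors and independent uniform labels.

We apply Lemma 4 to the live labels of a node in two ways.

- *Partial replacement* takes $z'=\mathbf x^{(3)\mathrm T}\theta_3$, $z=\mathbf x^{\mathrm T}\boldsymbol\beta+\varepsilon-z'$ and $\delta=r/m$. The node's data then do not depend on $\theta_3$.
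- *Full replacement* takes $z=x^{(0)}+\varepsilon$, $z'=\mathbf x^{\mathrm T}\boldsymbol\beta-x^{(0)}$ and $\delta=r$. The node's data then do not depend on $\theta$.

Rows are independent given $\theta$. So if $\mathbb Q$ uses full replacement at no more than one node, and partial replacement at any of the others, then

$$E_{\mathbb P}(d\mathbb P/d\mathbb Q)\le\exp(Cnr+CNr/m)\le e^{Ck}.\tag{C.2}$$

Let $\Pi_{v,t}$ consist of the messages sent by each node $u$ at times up to $t-d_{uv}$. Messages at time $T$ are empty. This collection contains every message on which its members depend. By induction on time, it has the usual product structure

$$\{\Pi_{v,t}=\varpi\}=\bigcap_{u\in\mathcal N_t(v)}\{\mathcal D_u\in\mathcal C_u(\varpi)\}.\tag{C.3}$$

Here $\mathcal C_u(\varpi)$ is the set of data on which node $u$, given the incoming messages in $\varpi$, produces its outgoing messages in $\varpi$. This set depends only on the subcollection $\Pi_{u,t-d_{uv}}$.

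Let $B_u$ be the number of bits sent by node $u$, so that $\sum_uB_u\le B$. Given the data of the other nodes, $\Pi_{v,t}$ takes at most $2^{B_u}$ values.

#### C.3 Splitting the Fisher information across nodes

With gradients taken in $(\theta_1,\theta_2)$, define

$$F_v(t)=E|\nabla\log f(\theta_1,\theta_2\mid\Pi_{v,t})|_2^2=\frac{2\pi^2ks}{r^2}+E|\nabla\log\mathbb P(\Pi_{v,t}\mid\theta_1,\theta_2)|_2^2.$$

In particular, $F_v(t)\ge s^2/r^2$. Every transcript of positive probability has a smooth, positive likelihood, and the square root of the prior density of $(\theta_1,\theta_2)$ is Lipschitz. Thus Lemma 2(b) applies and gives

$$\|R(\theta_1\mid\Pi_{v,t},\theta_2)\|_2\le CF_v(t)^{1/2}/s.\tag{C.4}$$

At node $u$, the gradient of $\mathbb P(Y=y\mid\mathbf x)$ in $\boldsymbol\beta$ is $a_uy\varphi_u(\mathbf x^{\mathrm T}\boldsymbol\beta)\mathbf x$. A row is blank and has label $y$ with probability $(1-a_u)/2$. Put $b_u=2a_u/(1-a_u)\le C$. Differentiating one row at a time gives

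$$\nabla_{\boldsymbol\beta}\mathbb P(\Pi_{v,t}=\varpi\mid\boldsymbol\beta)=\sum_{u\in\mathcal N_t(v)}b_uE\Big\{1(\Pi_{v,t}=\varpi)\sum_{i\in\mathcal I_u}Y_{i,u}\varphi_u(\mathbf x_{i,u}^{\mathrm T}\boldsymbol\beta)\mathbf x_{i,u}\ \Big|\ \boldsymbol\beta\Big\}.$$

Average over $\theta_3$, and condition inside the expectation on $\Theta$ and all blank rows. We obtain

$$\nabla\log\mathbb P(\Pi_{v,t}\mid\theta_1,\theta_2)=\sum_{u\in\mathcal N_t(v)}b_uE(\mathbf S_u\mid\Pi_{v,t},\theta_1,\theta_2),$$

where

$$\mathbf S_u=\sum_{i\in\mathcal I_u}Y_{i,u}\Psi_u(\mathbf x_{i,u})\,(\mathbf x_{i,u}^{(1)},\mathbf x_{i,u}^{(2)}).$$

Given $\Theta$, the $\mathbf S_u$ are independent and centered. By (C.3), they are still independent given $(\Theta,\Pi_{v,t})$. The vectors $E(\mathbf S_u\mid\Theta,\Pi_{v,t})$ are therefore orthogonal in $L^2$. Moreover, each depends on the transcript only through $\mathcal C_u$. Jensen's inequality now yields

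$$F_v(t)\le\frac{Cs^2}{r^2}+C\sum_{u\in\mathcal N_t(v)}E|E(\mathbf S_u\mid\Theta,\Pi_{u,t-d_{uv}})|_2^2.\tag{C.5}$$

Another use of Jensen's inequality, followed by integration over $x^{(0)}$, gives

$$E|\mathbf S_u|_2^2\le2kn\int\varphi_u^2\le Cns/\sigma_u.\tag{C.6}$$

#### C.4 The contribution of one node

**Proposition 2.** If $\sigma_u\le r$, then for every $t$,

$$E|E(\mathbf S_u\mid\Theta,\Pi_{u,t})|_2^2\le C\{nF_u(t)^{1/2}+\Lambda^2B_u\}.$$

*Proof.* Write $\Pi=\Pi_{u,t}$ and $F=F_u(t)$, and drop the subscript $u$ from the rows and from $\mathcal I$, $\Psi$ and $\varphi$. Sums over $i$ run over $\mathcal I$ unless stated otherwise. We bound the second block $\sum_iY_i\Psi(\mathbf x_i)\mathbf x_i^{(2)}$. The first block is treated by exchanging $\theta_1$ and $\theta_2$. By (C.1), terms of order $ns/r$ or $\Lambda^2$ are at most $CnF^{1/2}$.

*Step 1: Truncation.* Under partial replacement at all nodes, $\theta_3$ is independent of $\Theta$. Its prior satisfies $R(\theta_3)\le m/r$. So (C.2) and Lemma 2(d) give $\|R(\theta_3\mid\Theta)\|_6\le Cm/r$. For an independent $\mathbf x\sim\Gamma$, Lemma 3 applied given $\Theta$ yields

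$$E\Psi(\mathbf x)^{\ell+1}\le C(m/r)^\ell\qquad(1\le\ell\le6).\tag{C.7}$$

Put $\mathbf e=\theta_2/|\theta_2|_2$ and $\omega=\omega_r(x^{(0)})$. We also have

$$E\{\Psi(\mathbf x)\omega^{-4}\mid\Theta\}\le C,\qquad E\{\Psi(\mathbf x)(\mathbf e^{\mathrm T}\mathbf x^{(2)})^4\mid\Theta\}\le C.\tag{C.8}$$

It suffices to check these with $\varphi(\mathbf x^{\mathrm T}\boldsymbol\beta)$ in place of $\Psi$, for fixed $\theta$. Bound the density of $x^{(0)}$ by one. The factor $\varphi$ then acts as a conditional density for $x^{(0)}$, under which $x^{(0)}$ is centered Gaussian with variance $\sigma_u^2+|\theta|_2^2\le2r^2$. The other coordinates keep their law, and (C.8) follows.

By the Cauchy–Schwarz inequality, (C.7) and (C.8) imply

$$E\Psi^2(\mathbf e^{\mathrm T}\mathbf x^{(2)})^2\le Cm/r,\qquad E\Psi^21(\Psi>\Lambda\omega)\le\Lambda^{-2}E\Psi^4\omega^{-2}\le C/r.\tag{C.9}$$

For $i\in\mathcal I$, let $\mathbf g_i$ be the component of $\mathbf x_i^{(2)}$ orthogonal to $\mathbf e$, and put

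$$\omega_i=\omega_r(x_i^{(0)}),\qquad\psi_i=\Psi(\mathbf x_i)1\{\Psi(\mathbf x_i)\le\Lambda\omega_i\}.$$

None of $\mathbf x_i^{\mathrm T}\boldsymbol\beta$, $\Psi(\mathbf x_i)$ and $\psi_i$ depends on $\mathbf g_i$. The blank labels are independent signs, so (C.9) gives

$$E\Big|\sum_iY_i\Psi(\mathbf x_i)\mathbf x_i^{(2)}-\sum_iY_i\psi_i\mathbf g_i\Big|_2^2\le Cn(m+s)/r\le Cns/r.$$

It remains to bound the conditional mean of $\sum_iY_i\psi_i\mathbf g_i$.

*Step 2: The martingale part.* Take auxiliary independent uniform variables $U_i$ on $[0,1]$. Set $\zeta_i=1(U_i\le\psi_i/\Lambda)$ for blank rows and $\zeta_i=0$ for live rows. Replacing $\psi_i$ by $\Lambda\zeta_i$ does not change the conditional mean given $(\Theta,\Pi)$.

Let $\mathcal D_u^\circ$ be $\mathcal D_u$ with the $\mathbf g_i$ removed. Define

$$\mathcal F_i=\sigma(\Pi,\theta_2,\mathcal I,\mathcal D_u^\circ,\zeta_1,\ldots,\zeta_i),\qquad\widetilde\psi_i=E(\psi_i\mid\mathcal F_{i-1}),\qquad\eta_i=\Lambda\zeta_i-\widetilde\psi_i.$$

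The $\eta_i$ are martingale differences bounded by $\Lambda$, and $0\le\widetilde\psi_i\le\Lambda\omega_i$.

Let $\mathcal K_0$ be generated by $\theta$, the blank index sets, the $U_i$, $\mathcal D_u^\circ$ and the data of the other nodes. Given $\mathcal K_0$, the $\mathbf g_i$ are independent standard Gaussians on $\mathbf e^\perp$. By (C.3), conditioning further on $\Pi$ restricts this law to the event $\mathcal D_u\in\mathcal C_u(\Pi)$. Hence $\bar{\mathbf g}_i=E(\mathbf g_i\mid\mathcal K_0,\Pi)$ is $\mathcal F_0$-measurable.

The squared norm of the mean of any law is at most twice its Kullback–Leibler divergence from the standard Gaussian. In terms of conditional mutual information, this gives

$$E\sum_i|\bar{\mathbf g}_i|_2^2\le2I\{(\mathbf g_i)_i;\Pi\mid\mathcal K_0\}\le2B_u.$$

Both $\Theta$ and the $\eta_i$ are determined by $(\mathcal K_0,\Pi)$. Jensen's inequality and the orthogonality of martingale differences therefore give

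$$E\Big|E\Big(\sum_iY_i\eta_i\mathbf g_i\,\Big|\,\Theta,\Pi\Big)\Big|_2^2\le E\Big|\sum_i\eta_iY_i\bar{\mathbf g}_i\Big|_2^2=E\sum_i\eta_i^2|\bar{\mathbf g}_i|_2^2\le2\Lambda^2B_u.\tag{C.10}$$

*Step 3: The predictable part.* We have $|\sum_iY_i\widetilde\psi_i\mathbf g_i|_2^2\le WV$, where

$$W=\Big\|\sum_{i=1}^n\omega_r(x_i^{(0)})\,\mathbf x_i^{(2)}\mathbf x_i^{(2)\mathrm T}\Big\|_{\rm op},\qquad V=\sum_i\widetilde\psi_i^2/\omega_i.$$

For a unit vector $\mathbf b$, we have $E\exp\{\omega(\mathbf b^{\mathrm T}\mathbf x^{(2)})^2/4\}\le1+E\omega\le1+\pi r$. Since $nr\le s$, a union bound over a $1/4$-net gives $\mathbb P(W>Cs+8y)\le e^{-2s-y}$ for $y\ge0$. Also, $\|V\|_2\le\Lambda^2\|\sum_i\omega_i\|_2\le C\Lambda^2s$. Applying the Cauchy–Schwarz inequality to $(W-Cs)_+V$, we obtain

$$E(WV)\le Cs\,EV+C\Lambda^2.\tag{C.11}$$

*Step 4: Few rows have a large predictable weight.* Let $\mu_i$ be the law of $\theta$ given $\mathcal F_{i-1}$. We first show that $\mu_i$ does not depend on the blank rows with index $i$ or larger, once $\Pi$ is given.

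By (C.3), given $\Pi$, $\mathcal I$ and the live rows of node $u$, its blank rows are independent of $(\theta,\Theta,U_1,\ldots,U_n)$. We obtain $\mu_i$ from the conditional law of $(\theta,\Theta)$ by conditioning on $\theta_2$ and reweighting by the likelihood of $\zeta_1,\ldots,\zeta_{i-1}$. This likelihood involves only the blank rows before $i$, which proves the claim.

Define two functionals of $\mu_i$:

$$\Psi^{(i)}(\mathbf x)=\int\varphi(\mathbf x^{\mathrm T}\boldsymbol\beta)\,d\mu_i,\qquad\rho_i=E\{R(\theta_1\mid\mathcal F_{i-1},\theta_3)\mid\mathcal F_{i-1}\}.$$

The variable $\Psi(\mathbf x_i)$ is the conditional mean of $\varphi(\mathbf x_i^{\mathrm T}\boldsymbol\beta)$ given $\Theta$, all blank rows and all $U_j$. These variables determine $\mathcal F_{i-1}$. The tower property therefore gives $\widetilde\psi_i\le\Psi^{(i)}(\mathbf x_i)$.

Since $\theta_1$ lies in a cube of side $2r/s^{1/2}$, Hölder's inequality gives $\rho_i\ge1/(2r)$. Apply Lemma 3 to $\mu_i$ with $\ell=\lfloor k/2\rfloor\ge s/10$, followed by Markov's inequality. For a large constant $C_1$, the set $\mathcal E_i=\{\mathbf x:\Psi^{(i)}(\mathbf x)>C_1\rho_i\}$ satisfies

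$$\Gamma(\mathcal E_i)\le(C/C_1)^\ell/(C_1\rho_i)\le re^{-2s}.$$

Condition now on $\Pi$, $\theta$, the blank index sets, all $U_j$, all rows other than the blank rows of $u$, and the blank rows of $u$ before $i$. By the claim above, this fixes $\mathcal E_i$. Let $\mathrm{KL}_i$ be the divergence of the conditional law of $\mathbf x_i$ from $\Gamma$. The chain rule for mutual information gives $E\sum_i\mathrm{KL}_i\le B_u$.

The Donsker–Varadhan inequality, applied to $s1_{\mathcal E_i}$, bounds the conditional probability of $\mathbf x_i\in\mathcal E_i$ by $\{\mathrm{KL}_i+e^s\Gamma(\mathcal E_i)\}/s$. Hence

$$E\sum_i1(\mathbf x_i\in\mathcal E_i)\le B_u/s+e^{-s}.$$

If $\mathbf x_i\in\mathcal E_i$, we use $\widetilde\psi_i^2/\omega_i\le\Lambda^2$. Otherwise $\widetilde\psi_i\le C_1\rho_i$. Since $\rho_i$ and $\omega_i$ are $\mathcal F_{i-1}$-measurable,

$$EV\le C_1E\sum_i\rho_i\psi_i/\omega_i+\Lambda^2(B_u/s+e^{-s}).\tag{C.12}$$

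*Step 5: Returning to the Fisher information.* Given $\Theta$, the variables $\psi_i/\omega_i$ are independent and lie in $[0,\Lambda]$. Their means are at most $C$ by (C.8). Expanding the third moment gives

$$\Big\|\sum_i\psi_i/\omega_i\Big\|_3\le C(n+\Lambda)\le Cn.$$

Put $R_*=R(\theta_1\mid\mathcal F_n,\theta_3)$. Lemma 2(a) gives $\rho_i\le E(R_*\mid\mathcal F_{i-1})$. By Doob's maximal inequality and Hölder's inequality,

$$E\sum_i\rho_i\psi_i/\omega_i\le Cn\|R_*\|_{3/2}.\tag{C.13}$$

To bound $R_*$, integrate out the $U_i$ and define $\mathbb Q$ as follows. Use full replacement at node $u$ and partial replacement at all other nodes. For $i\in\mathcal I$, draw $\zeta_i$ independently as $\mathrm{Bernoulli}(\omega_i/2)$.

Under $\mathbb P$, the conditional success probability of $\zeta_i$ is at most $\omega_i$. Integrating out the $\zeta_i$ therefore contributes at most $\prod_i(1+3\omega_i)$ to $E_{\mathbb P}(d\mathbb P/d\mathbb Q)$. Given the blank index sets, this product is independent of $\theta$ and the live rows, and its mean is at most $e^{Cnr}$. Thus (C.2) still holds.

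Under $\mathbb Q$, the pair $(\theta_1,\theta_2)$ together with the other nodes' data is independent of $(\theta_3,\mathcal I,\mathcal D_u,\zeta_1,\ldots,\zeta_n)$. By (C.3), this remains true given $\Pi$. Lemma 2(d) with $U=(\Pi,\theta_2)$, followed by (C.4), yields

$$\|R_*\|_{3/2}\le C\|R(\theta_1\mid\Pi,\theta_2)\|_2\le CF^{1/2}/s.$$

With (C.11)–(C.13), this gives $E(WV)\le C(nF^{1/2}+\Lambda^2B_u+\Lambda^2)$. Adding (C.10) and the error from Step 1 proves the proposition. ∎

#### C.5 Completion of the proof

Put $H=F/s^2$, which is finite by (C.6) and at least $r^{-2}$. In (C.5), use the smaller of (C.6) and Proposition 2 when $\sigma_u\le r$. When $\sigma_u>r$, use (C.6) and note that $\sigma_u^{-1}\le H_u^{1/2}$. Since $\Lambda^2B\le s^2/r^2$, we obtain

$$H_v(t)\le C\Big[r^{-2}+\frac ns\sum_{u\in\mathcal N_t(v)}\min\{\sigma_u^{-1},H_u(t-d_{uv})^{1/2}\}\Big].$$

Let $J=J(\cdot\,;s)$, $\widetilde J=\max(J,r^{-2})$ and $\lambda=\max(1,\max H/\widetilde J)$. By Proposition 1(iii), replacing $J$ by $\widetilde J$ does not change any minimum in (2.1). Hence

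$$H\le C(r^{-2}+\lambda^{1/2}J)\le2C\lambda^{1/2}\widetilde J.$$

It follows that $\lambda$ is bounded by a constant, so $H\le C\widetilde J$.

*Case 1: some $u\in\mathcal N_T(v)$ has $\sigma_u\le r$.* Proposition 1(iii) gives $J_v(T)\ge1+n/(sr)\ge r^{-2}$. Therefore $F_v(T)\le Cs^2J_v(T)$. The estimate is a function of $U=(\Pi_{v,T},\theta_2,\mathcal D_v)$. Under full replacement at node $v$, $\theta_1$ is independent of $\mathcal D_v$ given $(\Pi_{v,T},\theta_2)$. Lemma 2(d) and (C.4) give

$$ER(\theta_1\mid U)\le CJ_v(T)^{1/2}.\tag{C.14}$$

*Case 2: every $u\in\mathcal N_T(v)$ has $\sigma_u>r$.* Proposition 1(iii) gives $J_v(T)=1+(n/s)\sum_{u\in\mathcal N_T(v)}\sigma_u^{-1}$. In this case we use the prior with $h_0=s^{-1/2}$ and $\theta_3=\mathbf 0$. Let $U$ consist of $\theta_2$ and all data in $\mathcal N_T(v)$, so that the estimate is again a function of $U$. Each label has conditional probability at least $c_0/2$. The Fisher information about $\theta_1$ in one row of node $u$ therefore has trace at most $Ck\int\varphi_u^2\le Cs/\sigma_u$. The prior contributes at most $Cs^2$. Lemma 2(b) again gives (C.14).

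In both cases the first coordinate of $\boldsymbol\beta^*$ is at least $2^{-1/2}$, so $\theta$ is a Lipschitz function of $\boldsymbol\beta^*$. The event $|\widehat{\boldsymbol\beta}_v-\boldsymbol\beta^*|_2\le\delta$ thus confines $\theta_1$ to a ball of radius $C\delta$ determined by $U$. Take $\delta=cJ_v(T)^{-1/2}$ with $c$ small. By Lemma 2(c) and (C.14), this event has probability at most $0.05$ under the prior. The same bound holds after averaging over the randomness fixed in C.2, and hence for at least one $\boldsymbol\beta^\dagger\in\mathcal B_s$.

Finally, suppose that some $\sigma_j$ vanish. Replace them by a positive number so small that the law of the data changes by at most $0.05$ in total variation, uniformly over $\mathcal B_s$. By Proposition 1(i), this does not increase $J$. The result for the perturbed model then implies the theorem. ∎

### Appendix D. Proofs of the corollaries

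**Proof of Corollary 1.** Condition (3.1) implies $s\ge Cm^5KT$. The failure probability in Theorem 1 is therefore at most $0.1$ when $C$ is large. Proposition 1(i) gives $J(\cdot\,;s)\le(s_*/s)^2J(\cdot\,;s_*)$. Now combine Theorems 1 and 2. ∎

**Proof of Corollary 2.** The map that defines $G$ is monotone and homogeneous of degree $1/2$. As in Proposition 1, it has a unique positive fixed point, which lies above every subsolution and below every supersolution. This fixed point is at least one and has the monotonicity in Proposition 1(ii). Consequently, $|\mathcal N_t(v)|\le G_v(t)\le|\mathcal N_t(v)|^2$.

The array $H=(n/p)^2G$ satisfies $1\le H^{1/2}\le N/p\le\sigma_u^{-1}$ for all $u$. Thus $\mathcal A(H)=1+H$, and Proposition 1(i) gives $H\le J\le4H$. This proves (4.1).

(a) Let $V(t)=\min\{m,(t+1)^\nu\}$, and suppose that $|\mathcal N_t(u)|\ge c_1V(t)$. We have $V(\lfloor t/2\rfloor)\ge2^{-\nu}V(t)$. Keeping only the nodes within distance $\lfloor t/2\rfloor$ shows that $(c_14^{-\nu})^2V(t)^2$ is a subsolution. Hence $G_v(t)\asymp|\mathcal N_t(v)|^2$.

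(b) At most $2b^j$ nodes lie at distance $j$ from any node. Since

$$\sum_{j=0}^t2b^j\cdot7b^{(t-j)/2}\le\frac{14b^t}{1-2^{-1/2}}\le49b^t,$$

the array $49b^t$ is a supersolution. As $|\mathcal N_T(v)|\ge b^T$, we get $|\mathcal N_T(v)|\le G_v(T)\le49|\mathcal N_T(v)|$.

(d) Let $g(t)=\max_vG_v(t)$. For $t<\ell_{\mathcal G}$ we have $g(t)\le m$. For $t\ge\ell_{\mathcal G}$, separate the nodes at distance less than $\ell_{\mathcal G}$ from the rest. This gives $g(t)\le\{mg(t)\}^{1/2}+mg(t-\ell_{\mathcal G})^{1/2}$, and hence

$$g(t)\le3m\,g(t-\ell_{\mathcal G})^{1/2}.$$

In the other direction, for $t\ge d_{\mathcal G}$,

$$\min_vG_v(t)\ge m\min_vG_v(t-d_{\mathcal G})^{1/2}.$$

Induction yields

$$m^{2-2^{1-\lfloor T/d_{\mathcal G}\rfloor}}\le G_v(T)\le9m^{2-2^{-\lfloor T/\ell_{\mathcal G}\rfloor}}.$$

(c) On the complete graph, $\ell_{\mathcal G}=d_{\mathcal G}=1$ and $G_v(0)=1$. The same two recursions give $m^{2-2^{1-T}}\le G_v(T)\le9m^{2-2^{1-T}}$. ∎

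## References

Arjevani, Y. and O. Shamir (2015). Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*.

Awasthi, P., M.-F. Balcan, and P. M. Long (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM 63*(6).

Balcan, M.-F., A. Blum, S. Fine, and Y. Mansour (2012). Distributed learning, communication complexity and privacy. In *Conference on Learning Theory*.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Barnes, L. P. and A. Özgür (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *42nd Annual Conference on Information Sciences and Systems*, pp. 16–21.

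Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*, pp. 1011–1020.

Chen, C. and L. Zhu (2023). Distributed decoding from heterogeneous 1-bit compressive measurements. *Journal of Computational and Graphical Statistics 32*(3), 884–894.

Chen, C., L. Zhu, and Z. Zhu (to appear). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

Chen, J. and M. Yuan (2024). Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

Chen, X., W. Liu, and Y. Zhang (2019). Quantile regression under memory constraint. *The Annals of Statistics 47*(6).

Christ, M. (2014). Extremizers of a Radon transform inequality. In *Advances in Analysis: The Legacy of Elias M. Stein*. Princeton University Press.

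Dagan, Y. and V. Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. In *ACM Symposium on Theory of Computing*.

Dann, S., G. Paouris, and P. Pivovarov (2016). Bounding marginal densities via affine isoperimetry. *Proceedings of the London Mathematical Society 113*(2).

Diakonikolas, I., D. M. Kane, and A. Stewart (2018). Learning geometric concepts with nasty noise. In *ACM Symposium on Theory of Computing*.

Drouot, A. (2014). Sharp constant for a $k$-plane transform inequality. *Analysis & PDE 7*(6). arXiv:1111.5061.

Hsu, D. and A. Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. In *Conference on Learning Theory*.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*(4), A2062–A2086.

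Kane, D. M., R. Livni, S. Moran, and A. Yehudayoff (2019). On communication complexity of classification problems. In *Conference on Learning Theory*.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*(3), 1009–1052.

Matsumoto, N. and A. Mazumdar (2022). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427.

Talenti, G. (1976). Best constant in Sobolev inequality. *Annali di Matematica Pura ed Applicata 110*, 353–372.

Zhang, Y., J. C. Duchi, M. I. Jordan, and M. J. Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In *Advances in Neural Information Processing Systems 26*.
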